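\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Network Converse to the Static Gain Theorem on Self-dual Cones, and the Undecidability of Its Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vladu proved that a stable linear system which is monotone with respect to self-dual cones attains its H-infinity norm at zero frequency. The hypothesis, and hence the conclusion, passes to every directed diffusive network of identical copies of the system. We prove a converse. If a stable strictly proper transfer function of degree $n$ does not split into orthogonal channels, and all its networks attain their norm at zero frequency, then it has a realization with $n+1$ states which is monotone with respect to three self-dual cones. For the same transfer functions, such a realization exists exactly when a nonsymmetric Riccati inequality is a valid gain test on all networks. Examples show that the extra state can be necessary and that symmetric state cones of any dimension can fail. Finally, the hypothesis cannot be checked by any algorithm: it is undecidable whether a single integer matrix of order $2106$ preserves, or is cross-positive on, a cone which is self-dual in the standard inner product.
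\end{abstract}

\section{Introduction} \label{sec:intro}
The $H_\infty$ norm of a stable positive system equals its static gain \cite{rantzer2015,tanaka2011}. This is especially useful for large-scale systems, since positivity is verified on the components and is then inherited by the network. Several authors have replaced the nonnegative orthant by other cones. For general proper cones, it is the spectral radius of the frequency response which peaks at zero frequency \cite{tanaka2013}. The statement about the norm was extended to symmetric state cones by Shen and Lam \cite{shen2017}, and then to self-dual cones by Vladu \cite{vladu2024}. The latter paper also shows that gain bounds for such systems are certified by nonsymmetric solutions of a Riccati inequality, as was known for positive systems \cite{ebihara2014}. Related work treats structured Lyapunov and Riccati solutions \cite{dalin2023,mason2026}, integral constraints on cones \cite{vladu2026}, and stability under diffusive coupling \cite{deleenheer2019}.

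In these works a cone is given, and it supplies a sufficient condition. This leaves two questions about \cite{vladu2024}. Can the progression from the orthant to symmetric cones to self-dual cones be continued, perhaps with a hypothesis that involves no cone at all? And can one tell from the system matrices whether suitable cones exist? For an isolated system, the first question has a trivial answer, since a well-damped oscillator peaks at zero frequency without being monotone. However, the hypothesis of \cite{vladu2024} is preserved by diffusive coupling, so its conclusion holds on every network of copies of the system. The question is whether a weaker hypothesis can do the same.

We show that none can, apart from an exception for decoupled channels. For a stable strictly proper system which does not split orthogonally, the static gain determines the $H_\infty$ norm of all directed diffusive networks if and only if some realization is monotone with respect to self-dual cones. No cone is assumed; all three are constructed from the gain identity. The same class is exactly the one on which the nonsymmetric Riccati test is valid for all networks. The realization needs at most one state more than a minimal one, and this is sharp. For systems which do split, we show that one component has such a realization and determines the gain of every network. We then answer the second question in the negative. The existence of the cones is undecidable, already for $B=C=I$ and a state matrix of fixed order.

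To our knowledge, both the converse and the undecidability are new. The closest earlier results concern arbitrary proper cones. Protasov \cite{protasov2025} derives, under additional assumptions, a common invariant cone for an irreducible matrix semigroup in which each spectral radius is an eigenvalue. He also showed that the existence of a common invariant cone is undecidable for finite families of matrices \cite{protasov2010}; see \cite{mejstrik2025} for a practical algorithm. For one matrix, that problem is decided by the Jordan form \cite{vandergraft1968}. Our result shows that self-duality makes it undecidable for one matrix. The cones are obtained by an extension argument due to Barker and Foran \cite{barker1976}, which Netzer \cite{netzer2024} adapted to cones with prescribed invariance.

Section \ref{sec:prel} collects notation and cited facts. The theorems are stated in Section \ref{sec:results}, shown to be sharp in Section \ref{sec:example}, and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusions} contains closing comments.

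\section{Preliminaries} \label{sec:prel}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product and $\oplus$ for a block diagonal sum. A cone is proper if it is closed, convex and pointed and has nonempty interior. The dual of $K\subseteq\R^n$ is $K_*=\{y \mid y^Tx\ge0 \text{ for all } x\in K\}$, and $K$ is self-dual if $K=K_*$. As in \cite{vladu2024}, duality always refers to the standard inner product. Self-dual cones are proper. A self-dual cone is symmetric if its automorphisms act transitively on its interior. We call a set \emph{acute} if $x^Ty\ge0$ for any two of its elements.

\begin{lemma} \label{lem:bf} \cite{barker1976}
Every acute subset of $\R^n$ is contained in a self-dual cone.
\end{lemma}

A matrix $A$ preserves $K$ if $AK\subseteq K$. It is cross-positive on a proper cone $K$ if and only if $e^{At}$ preserves $K$ for all $t\ge0$ \cite{schneider1970}, and the reader may take this as the definition. We study systems
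\begin{equation} \label{eq:sys}
\dot x=Ax+Bu,\qquad z=Cx
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $z(t)\in\R^p$ and $A$ Hurwitz. The impulse response is $g(t)=Ce^{At}B$, the transfer function is $G(s)=C(sI-A)^{-1}B$, and $\norm{G}_\infty=\sup_\omega\norm{G(i\omega)}$. The system is monotone with respect to proper cones $(K_u,K_x,K_z)$ if $A$ is cross-positive on $K_x$, $BK_u\subseteq K_x$ and $CK_x\subseteq K_z$.

\begin{lemma} \label{lem:vladu} \cite[Theorems 2 and 3]{vladu2024}
Let $A$ be Hurwitz and let (\ref{eq:sys}) be monotone with respect to three self-dual cones. Then $\norm{G}_\infty=\norm{G(0)}$. Moreover, $\norm{G}_\infty<\gamma$ if and only if some $P\in\R^{n\times n}$ satisfies
\begin{equation} \label{eq:ric}
P+P^T\succ0,\qquad \gamma^{-2}PBB^TP^T+A^TP^T+PA+C^TC\prec0.
\end{equation}
\end{lemma}

Two sets of matrices will be used throughout. Let $\cC\subseteq\R^{p\times m}$ be the closed convex cone generated by $\{g(t)\mid t\ge0\}$. Let $\cW\subseteq\R^{m\times m}$ be the semigroup generated by $I$ and the matrices $T_2^TT_1$ with $T_1,T_2\in\cC$. It is closed under transposition. If $K_u,K_z$ are self-dual and $g(t)K_u\subseteq K_z$ for all $t\ge 0$, then $TK_u\subseteq K_z$ and $T^TK_z\subseteq K_u$ for $T\in\cC$, so that $\cW$ preserves $K_u$.

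An instance of Post's correspondence problem is a list of pairs $(p_j,q_j)$ of words over the alphabet $\{1,2\}$. A solution is a nonempty index sequence with $p_{j_1}\cdots p_{j_k}=q_{j_1}\cdots q_{j_k}$.

\begin{lemma} \label{lem:pcp} \cite{neary2015}
It is undecidable whether an instance with five pairs has a solution.
\end{lemma}

The problem remains undecidable if we require $j_1=1$, since each of the five pairs can be placed first in turn.

\section{Results} \label{sec:results}
Subsection \ref{subsec:converse} determines how far the hypothesis of Lemma \ref{lem:vladu} can be weakened. Subsection \ref{subsec:undec} concerns its verification.

\subsection{Necessity of Self-dual Cones} \label{subsec:converse}
A \emph{coupling matrix} is a matrix $D\in\R^{N\times N}$, for any $N\ge1$, with nonnegative offdiagonal entries and zero row sums. Thus $-D$ is the Laplacian of a weighted directed graph. It defines the network
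\begin{equation} \label{eq:net}
\dot x_i=Ax_i+Bu_i+\sum_{j\ne i}d_{ij}(x_j-x_i),\qquad z_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
with system matrices $(I\otimes A+D\otimes I,\ I\otimes B,\ I\otimes C)$. As $e^{Dt}$ is a stochastic matrix, the network is stable. Its transfer function
$$G_D(s)=\int_0^\infty e^{-st}\,e^{Dt}\otimes g(t)\,dt$$
depends only on $G$ and $D$.

\begin{definition} \label{def:comp}
Let $V\ne\{0\}$ be a subspace of $\R^m$ which is invariant under $g(t)^Tg(t')$ for all $t,t'\ge0$, and let the columns of $U$ be an orthonormal basis of $V$. Then $GU$ is called a component of $G$. If $\R^m$ is the only such subspace, $G$ is called indecomposable.
\end{definition}

The invariance means that inputs in $V$ and inputs in $V^\perp$ produce outputs in two fixed orthogonal subspaces. Our first main result is the following.

\begin{theorem} \label{thm:converse}
Let (\ref{eq:sys}) be a minimal realization of $G\ne0$ with $A$ Hurwitz, and suppose that $G$ is indecomposable. Then the following are equivalent:
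\begin{enumerate}
\item[(i)] $\norm{G_D}_\infty=\norm{G_D(0)}$ for every coupling matrix $D$.
\item[(ii)] For every coupling matrix $D$ and every $\gamma>0$, solvability of (\ref{eq:ric}) for the network (\ref{eq:net}) implies $\norm{G_D}_\infty<\gamma$.
\item[(iii)] There are self-dual cones $K_u\subseteq\R^m$ and $K_z\subseteq\R^p$ with $g(t)K_u\subseteq K_z$ for all $t\ge0$.
\item[(iv)] $G$ has a realization with $n+1$ states and a Hurwitz state matrix which is monotone with respect to three self-dual cones.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Section \ref{sec:proofs}.
\end{proof}

A decomposable system may contain a channel which is too weak to affect the gain of any network. This is the only additional possibility.

\begin{theorem} \label{thm:general}
If indecomposability is dropped from Theorem \ref{thm:converse}, then still
$$(iv)\Leftrightarrow(iii)\Rightarrow(i)\Leftrightarrow(ii).$$
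Moreover, (i) holds if and only if $G$ has a component $\hat G$ which satisfies (iii) and has $\norm{\hat G_D}_\infty=\norm{G_D}_\infty$ for every coupling matrix $D$.
\end{theorem}
\begin{proof}
Given in Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Indecomposability is a rank condition. It says that the only symmetric matrices commuting with all $(CA^iB)^T(CA^jB)$, $0\le i,j<n$, are the multiples of $I$. It is automatic for a single input, and (iii) then reads $g(t)^Tg(t')\ge0$ for all $t,t'\ge0$. For a scalar system, (i) therefore holds exactly when $g$ does not change sign.
\end{remark}

\subsection{Undecidability} \label{subsec:undec}
The stability and performance tests on self-dual cones in \cite{vladu2024} all assume that $A$ is cross-positive on such a cone. Our second main result shows that the existence of this cone has no effective characterization.

\begin{theorem} \label{thm:undec}
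Let $n=2106$. For a nilpotent matrix $M\in\mathbb{Z}^{n\times n}$, put $A=M-I$ and $G(s)=(sI-A)^{-1}$. Each of the following properties of $M$ is undecidable:
\begin{enumerate}
\item[(a)] $M$ preserves some self-dual cone.
\item[(b)] $A$ is cross-positive on some self-dual cone.
\item[(c)] Some realization of $G$ is monotone with respect to three self-dual cones.
\item[(d)] $\norm{G_D}_\infty=\norm{G_D(0)}$ for every coupling matrix $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Section \ref{sec:proofs}.
\end{proof}

Consequently, the smallest network on which the static gain fails can be extremely large, even though the order of the subsystem is fixed.

\begin{corollary} \label{cor:size}
There is no computable function $N(M)$ such that, for all $M$ as in Theorem \ref{thm:undec}, the equality in (d) for networks with at most $N(M)$ nodes implies (d).
\end{corollary}
\begin{proof}
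Given in Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Property (a) becomes decidable if the self-dual cones are replaced by either the larger class of proper cones or the smaller class of symmetric cones. In the first case there is a spectral criterion for arbitrary matrices \cite{vandergraft1968}. In the second, each dimension contains finitely many cones up to linear isomorphism, all semialgebraic \cite{faraut1994}, so Tarski's decision procedure \cite{tarski1951} applies. Note also that (c) and (d) do not depend on the state coordinates.
\end{remark}

\section{Illustrative Examples} \label{sec:example}
The examples below rule out four natural strengthenings of Theorem \ref{thm:converse}.

\subsection{The Extra State Is Needed}
Consider the minimal system
$$A=\diag(-1,-1,-2),\qquad B=\begin{pmatrix}1&0\\0&2\\1&-2\end{pmatrix},\qquad C=\begin{pmatrix}1&0&-1\\0&1&1\end{pmatrix}.$$
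Its impulse response is
$$g(t)=(e^{-t}-e^{-2t})T_1+e^{-2t}T_2,\qquad T_1=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad T_2=\begin{pmatrix}0&2\\1&0\end{pmatrix}.$$
This is entrywise nonnegative, so (iii) holds, and $T_1,T_2\in\cC$. The matrices $T_1^TT_1=\diag(1,4)$ and $T_1^TT_2=\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$ have no common eigenvector, so $G$ is indecomposable. We show that no realization with three states is monotone with respect to three self-dual cones.

A self-dual cone in the plane is a right-angled sector. Since $T_1^TT_2$ preserves $K_u$, we have $K_u=\pm\R^2_+$. Changing the sign of all three cones if necessary, we get $K_u=K_z=\R^2_+$. Any realization with three states is similar to $(A,B,C)$. In the coordinates above, its state cone contains the columns of $e^te^{At}B$, and the rows of $e^tCe^{At}$ are nonnegative on it. Taking $t=0$ and $t\to\infty$, we find that the cone contains
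$$(1,0,1),\quad(0,1,-1),\quad(1,0,0),\quad(0,1,0)$$
and lies in $\{x\mid x_1,x_2\ge0,\ -x_2\le x_3\le x_1\}$. The four vectors generate this set. Hence the state cone is a cone over a quadrilateral in every choice of coordinates.

Such a cone is never self-dual, cf.\ \cite{barker1976}. If it were, each extreme ray would be normal to a facet and thus orthogonal to exactly two of the other three. The four rays would then form two mutually orthogonal pairs, which is impossible in $\R^3$.

\subsection{Symmetric State Cones Do Not Suffice}
The scalar impulse response $g(t)=e^{-2t}(e^{t-1}-t)$ has degree three, is nonnegative, and vanishes at $t=1$. By Theorem \ref{thm:converse}, it has a monotone realization on a self-dual cone in $\R^4$. We claim that it has no monotone realization, of any dimension, on a semialgebraic state cone. In particular, it has none on a symmetric cone. The use of transcendence here follows an idea of \cite{fanizza2024} for hidden quantum Markov models.

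Choose a minimal realization with $e^{At}B=e^{-2t}(1,t,e^t)^T$. Suppose that some other realization is monotone with a semialgebraic state cone, where we may take $K_u=K_z=\R_+$. Intersect this cone with the reachable subspace and map the result to the minimal state space. This gives a semialgebraic cone $K\subseteq\R^3$ which contains every $e^{At}B$ and on which every $Ce^{At}$, $t\ge0$, is nonnegative. For $0\le t\le1$, the nonzero functional $Ce^{A(1-t)}$ vanishes at $e^{At}B$. Hence $c(1,t,e^t)$ lies on the boundary of $K$ for all $c>0$ and $0\le t\le 1$. The boundary of a semialgebraic set lies in the zero set of a nonzero polynomial. This contradicts the algebraic independence of the functions $t$ and $e^t$.

\subsection{Undirected Graphs and Decoupled Channels}
Directed graphs are needed in (i). For $G(s)=1/(s^2+2s+2)$, $\lambda\ge0$ and $a=1+\lambda$, we have
$$|G(\lambda+i\omega)|^{-2}=(a^2+1)^2+2(a^2-1)\omega^2+\omega^4.$$
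If $D$ is symmetric, then $G_D$ is orthogonally equivalent to a direct sum of shifts $G(s+\lambda)$, so it peaks at zero frequency. Yet $g(t)=e^{-t}\sin t$ changes sign, and (iii) fails.

Indecomposability is needed as well. Let $G_k(s)=(s+1)^{-k}$ and $G=\diag(2G_1,2G_2,G_1-G_2)$. On every network, the triangle inequality bounds the gain of the third channel by the larger gain of the first two, which are positive systems. Thus (i) holds. However, $\cC$ contains $\diag(2,0,1)$ and $\diag(0,2,-1)$. So $\cW$ contains both $W=\diag(0,0,-1)$ and $W^2=-W$, which cannot both preserve a proper cone. Thus (iii) fails.

\section{Proofs} \label{sec:proofs}
We begin with four lemmas. The first is a semigroup version of Netzer's extension theorem \cite[Theorem 2.2]{netzer2024}, for which we give a direct proof.

\begin{lemma} \label{lem:ext}
Let $\mathcal F\subseteq\R^{n\times n}$ be closed under transposition. If $\mathcal F$ preserves an acute convex cone $K_0$ with nonempty interior, then it preserves a self-dual cone containing $K_0$.
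\end{lemma}
\begin{proof}
We may assume that $\mathcal F$ is a semigroup containing $I$. By Zorn's lemma, there is a maximal acute convex cone $K\supseteq K_0$ preserved by $\mathcal F$. It is closed by maximality, and $K\subseteq K_*$.

Suppose that $K\ne K_*$. Then some point of $\inter K_*$ lies outside $K$. The segment joining it to a point $e\in\inter K$ contains a point $b\in\partial K\cap\inter K_*$. Choose $\varepsilon>0$ with $b-2\varepsilon e\in K_*$ and put $x=b-\varepsilon e$. Then $x\in K_*$, and $x\notin K$ since otherwise $b\in\inter K$. For $W\in\mathcal F$,
$$x^TWx=\tfrac12(b-2\varepsilon e)^T(W+W^T)b+\varepsilon^2e^TWe\ge0.$$
Hence $(W_1x)^T(W_2x)\ge0$ for $W_1,W_2\in\mathcal F$. Also, $y^TWx=(W^Ty)^Tx\ge0$ for $y\in K$. The convex cone generated by $K$ and $\mathcal Fx$ is therefore acute and preserved by $\mathcal F$, contradicting maximality.
\end{proof}

The second lemma is the case of the generalized KYP lemma \cite{iwasaki2005} in which the frequency curve is the nonnegative real axis. We include a proof by the rank-one decomposition method of \cite{rantzer1996}.

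\begin{lemma} \label{lem:real}
For $A$ Hurwitz and $\gamma>0$, (\ref{eq:ric}) is solvable if and only if $\norm{G(s)}<\gamma$ for all real $s\ge0$.
\end{lemma}
\begin{proof}
By completing the square, the second inequality in (\ref{eq:ric}) is equivalent to
\begin{equation} \label{eq:lmi}
2x^TP(Ax+Bu)+\norm{Cx}^2-\gamma^2\norm{u}^2<0\quad\text{for all }(x,u)\ne0.
\end{equation}
Necessity follows by taking $x=(sI-A)^{-1}Bu$, for which the first term is $2s\,x^TPx\ge0$.

Conversely, suppose that (\ref{eq:lmi}) and $P+P^T\succ0$ have no common solution. The separating hyperplane theorem gives positive semidefinite multipliers $Z=\left(\begin{smallmatrix}X\\U\end{smallmatrix}\right)\left(\begin{smallmatrix}X\\U\end{smallmatrix}\right)^T$ and $Y$, not both zero, with
$$(AX+BU)X^T=Y,\qquad \tr(X^TC^TCX)\ge\gamma^2\tr(U^TU).$$
In particular $Z\ne0$. Multiplying $X$ and $U$ from the right by an orthogonal matrix, we may assume that $X=(X_1\ \,0)$ and $U=(U_1\ \,U_2)$, where $X_1$ is empty or has a left inverse $X_1^+$. The symmetry of $Y$ gives $AX_1+BU_1=X_1\Sigma$ with $\Sigma=X_1^+Y(X_1^+)^T\succeq0$, and a further orthogonal transformation makes $\Sigma$ diagonal. Each column $(x,u)$ now satisfies $x=0$ or $x=(sI-A)^{-1}Bu$ for some $s\ge0$. By the trace inequality, some nonzero column has $\norm{Cx}\ge\gamma\norm{u}$. It must be of the second kind with $u\neq 0$, so $\norm{G(s)}\ge\gamma$.
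\end{proof}

The remaining two lemmas turn the gain identity into an order structure. By an \emph{array} we mean a block matrix of any size with all blocks in $\cC$. For example, $G_D(0)$ is an array.

\begin{lemma} \label{lem:major}
If (i) holds, then $\norm{S-T}\le\norm{S+T}$ for all arrays $S,T$ of the same size.
\end{lemma}
\begin{proof}
\emph{Step 1: selecting input and output nodes.} Let $D$ be a coupling matrix and let $\mathcal O,\mathcal I$ be disjoint nonempty sets of nodes. Let $H(t)$ be the submatrix of $e^{Dt}$ with rows $\mathcal O$ and columns $\mathcal I$. We claim that
\begin{equation} \label{eq:window}
\Big\lVert\int_0^\infty e^{-i\omega t}H(t)\otimes g(t)\,dt\Big\rVert\le\Big\lVert\int_0^\infty H(t)\otimes g(t)\,dt\Big\rVert\quad\text{for all }\omega\in\R.
\end{equation}
For a positive integer $\rho$, put $r_j=1$ on $\mathcal I$, $r_j=\rho^2$ on $\mathcal O$ and $r_j=\rho$ elsewhere, and let $R=\diag(r_j)$. Replace node $j$ by $r_j^2$ copies. Define a coupling matrix $D'$ whose entry in the row of a copy of $i$ and the column of a copy of $j\ne i$ is $d_{ij}/r_j^2$. Distinct copies of the same node are not coupled, so the diagonal entries remain $d_{ii}$.

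The normalized indicator vectors of the groups of copies span an invariant subspace of $D'$, on which its matrix is $RDR^{-1}$. On vectors which are supported in group $j$ and sum to zero, $D'$ acts as the scalar $d_{jj}\le0$. Hence $G_{D'}(s)$ is orthogonally equivalent to the direct sum of
$$F_\rho(s)=(R\otimes I)G_D(s)(R^{-1}\otimes I)$$
and copies of $G(s-d_{jj})$. Applying (i) to $D'$ gives
$$\norm{F_\rho(i\omega)}\le\max\Big\{\norm{F_\rho(0)},\ \int_0^\infty\norm{g(t)}\,dt\Big\}.$$
Divide by $\rho^2$ and let $\rho\to\infty$. The factor $r_i/(r_j\rho^2)$ equals one on $\mathcal O\times\mathcal I$ and tends to zero elsewhere. This proves (\ref{eq:window}).

\emph{Step 2: sampling the impulse response.} Let $H_1,\dots,H_k$ be entrywise nonnegative matrices of the same size and let $t_1,\dots,t_k\ge0$. We claim that
\begin{equation} \label{eq:sample}
\Big\lVert\sum_le^{-i\omega t_l}H_l\otimes g(t_l)\Big\rVert\le\Big\lVert\sum_lH_l\otimes g(t_l)\Big\rVert\quad\text{for all }\omega\in\R.
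\end{equation}
We use Erlang's approximation of a delay by a chain of first-order lags. After scaling, the row sums of $\sum_lH_l$ are at most one. Fix $\nu>0$ and build a Markov chain as follows. Its states are the row indices $a\in\mathcal O$, the column indices $b\in\mathcal I$ (taken disjoint from $\mathcal O$), an absorbing state, and the inner vertices of a separate directed path from $a$ to $b$ for each triple $(a,b,l)$. This path has $k_l=\lceil\nu t_l\rceil+2$ edges. From $a$, the chain enters the path $(a,b,l)$ with probability $(H_l)_{ab}$ and is absorbed with the remaining probability. It follows each path deterministically, and from $b$ it moves to the absorbing state.

If $\Pi$ is the transition matrix, then $D=\nu(\Pi-I)$ is a coupling matrix. Expanding $e^{Dt}=e^{-\nu t}e^{\nu t\Pi}$ gives
$$\nu H(t)=\sum_l\varphi_l(t)H_l,\qquad\varphi_l(t)=\nu e^{-\nu t}\frac{(\nu t)^{k_l}}{k_l!}.$$
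Here $\varphi_l$ is a probability density with mean $(k_l+1)/\nu$ and variance $(k_l+1)/\nu^2$. As $\nu\to\infty$, these tend to $t_l$ and $0$. Since $g$ is bounded and continuous, (\ref{eq:window}) yields (\ref{eq:sample}) for each fixed $\omega$.

\emph{Step 3: choosing signs.} Let $\epsilon_l\in\{-1,1\}$. For $\omega>0$, pick $t_l'\in[t_l,t_l+2\pi/\omega]$ with $e^{-i\omega t_l'}=\epsilon_l$. Applying (\ref{eq:sample}) at the times $t_l'$ and letting $\omega\to\infty$, we obtain
$$\Big\lVert\sum_l\epsilon_lH_l\otimes g(t_l)\Big\rVert\le\Big\lVert\sum_lH_l\otimes g(t_l)\Big\rVert.$$
The times $t_l$ need not be distinct, and sums of the form $\sum_lH_l\otimes g(t_l)$ are dense among the arrays of a given size. The lemma follows.
\end{proof}

By the multiplicity of a nonzero array we mean the multiplicity of its largest singular value, and we refer to the corresponding singular vectors as top singular vectors. A nonzero array is \emph{rigid} if, after any number of zero block rows and columns have been appended, all sufficiently close arrays of the same size have the same multiplicity. Small perturbations cannot increase the multiplicity, so every array of multiplicity one is rigid.

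\begin{lemma} \label{lem:vector}
Suppose that (i) holds. Let $v$ be a top right singular vector of a rigid array $S$, and let $y\in\R^m$ be one of the blocks of $v$. Then $y^TWy\ge0$ for all $W\in\cW$.
\end{lemma}
\begin{proof}
\emph{Step 1: first-order perturbation.} Let $\bar S\ne0$ be an array such that all nearby arrays of its size have the same multiplicity $r$. Let $\sigma=\norm{\bar S}$, let $\bar v$ be any unit top right singular vector, and put $\bar w=\bar S\bar v/\sigma$. We claim that
\begin{equation} \label{eq:first}
\bar w^TT\bar v\ge0\quad\text{for every array $T$ of the size of $\bar S$.}
\end{equation}
Let $E$ be the top right singular subspace of $\bar S$. The subspace $F=\R\bar v+E^\perp$ has codimension $r-1$. For small $\varepsilon>0$, it therefore contains a top right singular vector of $\bar S+\varepsilon T$. The largest singular value of the restriction $\bar S|_F$ is simple, with singular vectors $\bar v$ and $\bar w$. Consequently,
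$$\norm{\bar S+\varepsilon T}=\norm{(\bar S+\varepsilon T)|_F}=\sigma+\varepsilon\bar w^TT\bar v+O(\varepsilon^2).$$
On the other hand, $\norm{\bar S-\varepsilon T}\ge\sigma-\varepsilon\bar w^TT\bar v$. Lemma \ref{lem:major} now gives (\ref{eq:first}).

\emph{Step 2: attaching a path.} The case $W=I$ is trivial, so let $W=T_{2k}^TT_{2k-1}\cdots T_2^TT_1$ with $T_j\in\cC$. Put $L_j=T_j$ for odd $j$ and $L_j=T_j^T$ for even $j$. Let $c_0$ be the block column of $S$ corresponding to $y$. Append zero block rows $c_1,c_3,\dots,c_{2k-1}$ and zero block columns $c_2,c_4,\dots,c_{2k-2}$. For $j=1,\dots,2k-1$, place $\delta T_j$ at the intersection of $c_{j-1}$ and $c_j$, and call the resulting array $S_\delta$.

By rigidity, Step 1 applies to $S_\delta$ for small $\delta>0$, and the multiplicity of $S_\delta$ equals that of $S$. The orthogonal projection onto the top right singular subspace is thus continuous at $\delta=0$. Taking $\norm{v}=1$, we can choose unit top right singular vectors $v_\delta\to(v,0)$. Put $w_\delta=S_\delta v_\delta/\norm{S_\delta}$ and $\eta=\delta/\norm{S_\delta}$. Let $\xi_j$ be the block of $v_\delta$ or $w_\delta$ at $c_j$, and set $\xi_{2k}=0$. The singular vector equations at the new rows and columns read
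$$\xi_j=\eta\,(L_j\xi_{j-1}+L_{j+1}^T\xi_{j+1}),\qquad j=1,\dots,2k-1.$$
Downward induction on $j$ gives $\xi_j=\eta\,(I+O(\eta^2))L_j\xi_{j-1}$. As $\xi_0\to y$, it follows that
$$\eta^{1-2k}\xi_{2k-1}\to L_{2k-1}\cdots L_1y\qquad(\delta\to0).$$
Apply (\ref{eq:first}) to $S_\delta$ and the array which has $T_{2k}$ in row $c_{2k-1}$ and column $c_0$, and zeros elsewhere. This gives $\xi_0^TT_{2k}^T\xi_{2k-1}\ge0$. Multiplying by $\eta^{1-2k}$ and letting $\delta\to0$ proves $y^TWy\ge0$.
\end{proof}

\begin{proof} \textbf{Theorems \ref{thm:converse} and \ref{thm:general}}

\noindent It suffices to prove Theorem \ref{thm:general}. Indeed, the components of an indecomposable $G$ are the functions $GU$ with $U$ orthogonal, and these satisfy (iii) if and only if $G$ does.

\underline{$(i)\Leftrightarrow(ii)$}: By Lemma \ref{lem:real}, condition (ii) says that $\max_{s\ge0}\norm{G_D(s)}=\norm{G_D}_\infty$ for every $D$. Since $G_D$ is nonzero, stable and strictly proper, the maximum modulus principle gives $\norm{G_D(s)}<\norm{G_D}_\infty$ for $s>0$. So the equality can only be attained at $s=0$.

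\underline{$(iv)\Rightarrow(iii)$}: This is immediate from the definition of monotonicity.

\underline{$(iv)\Rightarrow(i)$}: As $e^{Dt}$ is entrywise nonnegative, the network built from the monotone realization is monotone with respect to the self-dual cones $(K_u^N,K_x^N,K_z^N)$. Apply Lemma \ref{lem:vladu}.

\underline{$(iii)\Rightarrow(iv)$}: As in \cite{ohta1984}, let $K$ be the closed convex cone generated by the vectors $e^{At}Bu$ with $t\ge0$ and $u\in K_u$. Then $e^{At}K\subseteq K$, $BK_u\subseteq K$ and $CK\subseteq K_z$. The cone $K$ has nonempty interior by controllability and is pointed by observability.

For $q\in\inter K_*$ and large $c$, the inner product with Gram matrix $I+cqq^T$ is strictly positive on pairs of nonzero vectors of $K$. After a change of state coordinates, we may therefore assume that $K\setminus\{0\}\subseteq\inter K_*$. Next, a sufficiently large multiple $e$ of any interior point of $K$ satisfies $(I+ee^T)y\in\inter K$ for all nonzero $y\in K_*$. Define
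$$J=\begin{pmatrix}I\\0\end{pmatrix}\in\R^{(n+1)\times n},\qquad R=\begin{pmatrix}I&e\end{pmatrix}\in\R^{n\times(n+1)},$$
so that $RJ=J^TJ=I$ and $RR^T=I+ee^T$. By compactness of the unit sphere, there is a $\lambda>0$ with
\begin{equation} \label{eq:lambda}
(A+\lambda I)RR^TK_*\subseteq K,\qquad(A^T+\lambda I)K\subseteq K_*.
\end{equation}
Put
$$\tilde A=J(A+\lambda I)R-\lambda I,\qquad\tilde B=JB,\qquad\tilde C=CR.$$
The matrix $\tilde A$ is block triangular with diagonal blocks $A$ and $-\lambda$, so it is Hurwitz. Moreover, $e^{\tilde At}=e^{-\lambda t}I+J\Phi(t)R$, where
$$\Phi(t)=e^{At}-e^{-\lambda t}I=\int_0^te^{-\lambda(t-\tau)}e^{A\tau}(A+\lambda I)\,d\tau.$$
In particular, $\tilde Ce^{\tilde At}\tilde B=g(t)$.

Consider $K_0=JK+R^TK_*$. This convex cone spans $\R^{n+1}$. It is acute because $K$ is acute, $RJ=I$ and $RR^TK_*\subseteq K$. For $x\in K$ and $y\in K_*$,
\begin{align*}
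e^{\tilde At}Jx&=Je^{At}x,& e^{\tilde At}R^Ty&=e^{-\lambda t}R^Ty+J\Phi(t)RR^Ty,\\
e^{\tilde A^Tt}R^Ty&=R^Te^{A^Tt}y,& e^{\tilde A^Tt}Jx&=e^{-\lambda t}Jx+R^T\Phi(t)^Tx.
\end{align*}
By (\ref{eq:lambda}) and the integral formula, $\Phi(t)RR^Ty\in K$ and $\Phi(t)^Tx\in K_*$. Thus $e^{\tilde At}$ and its transpose preserve $K_0$ for all $t\ge0$. Lemma \ref{lem:ext} provides a self-dual cone $K_x\supseteq K_0$ on which $\tilde A$ is cross-positive. Clearly $\tilde BK_u\subseteq K_x$. Dualizing $R^TK_*\subseteq K_x$ gives $RK_x\subseteq K$, and so $\tilde CK_x\subseteq K_z$.

\underline{A component as stated implies $(i)$}: Let $\hat G=GU$ be such a component. It is nonzero and satisfies (i) by the implications already proved. Since $\hat G_D=G_D(I\otimes U)$,
$$\norm{G_D}_\infty=\norm{\hat G_D}_\infty=\norm{\hat G_D(0)}\le\norm{G_D(0)}\le\norm{G_D}_\infty.$$

\underline{$(i)$ implies that such a component exists}: Let $K_0\subseteq\R^m$ be a maximal acute convex cone preserved by $\cW$, possibly $\{0\}$, and let $V$ be its span. Both $V$ and $V^\perp$ are invariant under $\cW$. For an array $S$, let $S'$ and $S''$ be its restrictions to the vectors with all blocks in $V$ and all blocks in $V^\perp$, respectively. The blocks of $S^TS$ are sums of elements of $\cW$, so these two subspaces are invariant under $S^TS$. Hence $\norm{S}=\max\{\norm{S'},\norm{S''}\}$, where a map on the zero space has norm zero.

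Suppose that $\norm{S''}>\norm{S'}$ for some array. Among all such arrays, of all sizes, choose $S$ with the least multiplicity. The strict inequality persists when zero blocks are appended and under small perturbations, while the multiplicity cannot increase. So $S$ is rigid. Its top right singular vectors have all blocks in $V^\perp$. By Lemma \ref{lem:vector}, there is a nonzero $y\in V^\perp$ with $y^TWy\ge0$ for all $W\in\cW$. The set $\cW y$ is then acute and orthogonal to $K_0$. Adjoining it to $K_0$ contradicts maximality.

Therefore $\norm{S}=\norm{S'}$ for every array. In particular $V\ne\{0\}$, as $G\ne0$. Let $\hat G=GU$ be the component associated with $V$. Taking $S=G_D(0)$ and using (i), we get
$$\norm{G_D}_\infty=\norm{G_D(0)}=\norm{\hat G_D(0)}\le\norm{\hat G_D}_\infty\le\norm{G_D}_\infty.$$
It remains to verify (iii) for $\hat G$. Lemma \ref{lem:ext}, applied to $U^TK_0$ and $U^T\cW U$, gives a self-dual cone $K_u$ preserved by all matrices $U^Tg(t)^Tg(t')U$. The set $\{g(t)Uu\mid t\ge0,\ u\in K_u\}$ is then acute. By Lemma \ref{lem:bf}, it lies in a self-dual cone $K_z$.
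\end{proof}

\begin{proof} \textbf{Theorem \ref{thm:undec}}

\noindent The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) are clear, and (c) $\Rightarrow$ (d) follows from Theorem \ref{thm:general}. Call an instance of Post's problem with five pairs \emph{solvable} if it has a solution with $j_1=1$. From any instance we shall compute a matrix $M$ such that
$$\text{not solvable}\Rightarrow\text{(a)}\qquad\text{and}\qquad\text{(d)}\Rightarrow\text{not solvable}.$$
All four properties are then equivalent to unsolvability, and Lemma \ref{lem:pcp} completes the proof.

\underline{Encoding the words}: We start from the usual matrix encoding, cf.\ \cite{paterson1970}. For a word $w$ over $\{1,2\}$, let $|w|$ be its length and $[w]$ its value in base three. The map $w\mapsto[w]$ is injective. Put
$$F_j=\begin{pmatrix}3^{|p_j|}&0&[p_j]\\0&3^{|q_j|}&[q_j]\\0&0&1\end{pmatrix},\qquad a=(1,-1,0)^T,\qquad b=([p_1],[q_1],1)^T.$$
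The matrix $F_j$ maps $([p],[q],1)^T$ to $([pp_j],[qq_j],1)^T$. So the instance is solvable if and only if $a^TFb=0$ for some product $F$ of the $F_j$, the empty product included.

A self-dual cone is also preserved by the transposes, so we need a way to neutralize products that contain them. Define $12\times12$ matrices and vectors
$$Q_j=1\oplus(F_j\otimes F_j)\oplus\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad u=(1,\ b\otimes b,\ 1,\ 0),\qquad v=(-1,\ a\otimes a,\ 0,\ 1).$$
Let $\mathcal Q$ be the semigroup generated by $I$ and all $Q_j$ and $Q_j^T$. Each $Q\in\mathcal Q$ has the form $1\oplus(F\otimes F)\oplus\Gamma$, where $F$ is the corresponding product of the $F_j$ and $F_j^T$. Here $\Gamma$ is a nonnegative integer matrix, and $\Gamma_{21}=0$ exactly when no transposed factor occurs. We have $u^TQu>0$, $v^TQv>0$ and
$$v^TQu=-1+(a^TFb)^2+\Gamma_{21}.$$
Since all terms are integers,
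\begin{equation} \label{eq:unsolv}
\text{the instance is not solvable}\iff v^TQu\ge0\text{ for all }Q\in\mathcal Q.
\end{equation}

\underline{Construction of $M$}: Define the $13\times13$ matrices
$$T_0=2\oplus I,\qquad T_j=0\oplus Q_j\quad(j=1,\dots,5),\qquad T_6=\begin{pmatrix}0&v^T\\u&0\end{pmatrix}.$$
Join two vertices $\alpha$ and $\beta$ by seven internally disjoint paths, with edges oriented as follows. Path $0$ has $49$ edges, all pointing forward from $\alpha$ to $\beta$. For $j=1,\dots,6$, path $j$ has $7-j$ forward edges, then one backward edge, and then $j^2$ forward edges. The number of vertices is
$$50+\sum_{j=1}^6(7-j+j^2)=162.$$
For $j=0,\dots,6$, label the first edge of path $j$ by $T_j$, and label all other edges by $I$. Let $M$ be the block matrix which has the label of each edge $x\to y$ in position $(y,x)$ and zeros elsewhere. Its order is $162\cdot13=2106$. The graph has no directed cycle, and path $0$ is its unique longest directed path. Writing $E_{xy}$ for the matrix units, we thus have
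$$S:=M^{49}=E_{\beta\alpha}\otimes T_0,\qquad M^{50}=0.$$

\underline{Not solvable $\Rightarrow$ (a)}: Identify $\R^9$ with the real $3\times3$ matrices, so that $F\otimes F$ acts by $X\mapsto FXF^T$ and $b\otimes b$ corresponds to $bb^T$. The map $X\mapsto\frac12(X+X^T)+\frac i2(X-X^T)$ is an isometry onto the Hermitian matrices. The preimage $\Lambda$ of the positive semidefinite cone is therefore self-dual. It contains $a\otimes a$ and $b\otimes b$, and it is preserved by $F\otimes F$ for every real $F$.

Let $K_0$ be the convex cone generated by $\mathcal Qu$, $\mathcal Qv$ and $\{0\}\times\Lambda\times\R^2_+$. It spans $\R^{12}$ and is preserved by $\mathcal Q$. The set $\mathcal Qu\cup\mathcal Qv$ is acute by (\ref{eq:unsolv}) and the inequalities preceding it. The last eleven coordinates of each of its elements lie in $\Lambda\times\R^2_+$, so $K_0$ is acute too. By Lemma \ref{lem:ext}, $\mathcal Q$ preserves a self-dual cone $K$ containing $u$ and $v$. Every edge label preserves $\R_+\times K$. Hence $M$ preserves the self-dual cone $(\R_+\times K)^{162}$.

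\underline{(d) $\Rightarrow$ not solvable}: Here $g(t)=e^{-t}e^{Mt}$. So $\cC$ contains $e^{Mt}$ for all $t\ge0$, as well as $S=\lim_{t\to\infty}49!\,t^{-49}e^{Mt}$. Since $I\in\cC$, the semigroup $\cW$ contains these matrices and their transposes. Let $\overline{\cW}$ be the closure of the set of positive multiples of elements of $\cW$. It is again a semigroup closed under transposition.

The matrix $S$ is an array with a single block. Its largest singular value is simple, with right singular vector $y=e_\alpha\otimes e_1$, where $e_\alpha$ and $e_1$ are coordinate vectors. Lemma \ref{lem:vector} gives
\begin{equation} \label{eq:pos}
y^TWy\ge0\quad\text{for all }W\in\overline{\cW}.
\end{equation}

We now recover the labels inside $\overline{\cW}$. Fix $l\in\{1,\dots,6\}$ and, for $\varepsilon>0$, put
$$W_\varepsilon=e^{\varepsilon M}\,e^{M^T}\,e^{\varepsilon^{2l}M}\in\cW.$$
The $(\beta,\alpha)$ block of $W_\varepsilon$ is a finite sum over the walks from $\alpha$ to $\beta$ which take $k_1$ steps along the orientation, then $k_2$ steps against it, and then $k_3$ steps along it. Such a walk contributes its product of labels, transposed on the reversed steps, times $\varepsilon^{2lk_1+k_3}/(k_1!\,k_2!\,k_3!)$.

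Every walk from $\alpha$ to $\beta$ crosses all edges of one of the seven paths in order, possibly with other steps in between. If this is path $0$, then $2lk_1+k_3\ge49$. If it is path $j\ge1$, then $k_1\ge7-j$ and $k_3\ge j^2$, so that
$$2lk_1+k_3\ge2l(7-j)+j^2=14l-l^2+(j-l)^2.$$
As $14l-l^2\le48$, the least exponent is $14l-l^2$. It is attained only by the walk that runs directly through path $l$, whose product of labels is $T_l$. Hence
$$\lim_{\varepsilon\to0}\varepsilon^{l^2-14l}\,S^TW_\varepsilon S^TS=\frac{1}{(7-l)!\,(l^2)!}\,E_{\alpha\alpha}\otimes T_0T_lT_0^2.$$
For $l\le5$ we have $T_0T_lT_0^2=0\oplus Q_l$, while
$$\tilde T:=T_0T_6T_0^2=\begin{pmatrix}0&2v^T\\4u&0\end{pmatrix}.$$
Thus $\overline{\cW}$ contains $E_{\alpha\alpha}\otimes\tilde T^2$, and it contains $E_{\alpha\alpha}\otimes\tilde T(0\oplus Q)\tilde T$ for every nonempty product $Q$ of the $Q_j$ and $Q_j^T$. Substituting these matrices in (\ref{eq:pos}) gives $8v^TQu\ge0$ for all $Q\in\mathcal Q$. By (\ref{eq:unsolv}), the instance is not solvable.
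\end{proof}

\begin{proof} \textbf{Corollary \ref{cor:size}}

\noindent Fix $M$ and $N$. The assertion that $\norm{G_D(i\omega)}\le\norm{G_D(0)}$ for all $\omega$ and all $N\times N$ coupling matrices $D$ is a first-order sentence over the reals with integer coefficients. It is therefore decidable \cite{tarski1951}. A computable $N(M)$ would then decide (d), contrary to Theorem \ref{thm:undec}.
\end{proof}

\section{Conclusions} \label{sec:conclusions}
For indecomposable stable strictly proper systems, self-dual cones are the last step in the sequence of generalizations that begins with the orthant, provided that the static gain formula is to hold on all directed diffusive networks. Any system with this property is covered by the theorem of \cite{vladu2024} once a single state is added to a minimal realization. The same is true of the nonsymmetric Riccati test.

This largest class is not effectively recognizable, even in a fixed dimension. We have not tried to minimize the order $2106$, and we leave open the smallest order at which the existence of an invariant self-dual cone becomes undecidable.

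\end{document}
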